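# Sharp total dose bounds for convex tumours under motion of a given standard deviation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules for margins and edge enhancements usually describe tumour motion by its standard deviation σ and assume that it is Gaussian. In this paper, we ask how much total dose is needed to cover a tumour when the Gaussian assumption is dropped. We use the convolution model of dose blurring and allow every nonnegative intensity map. If the motion distribution is known, a convex tumour in any dimension can be covered with no more total dose than an unscaled margin of width $\sqrt3\,\sigma$ would deliver, where σ is the root mean square displacement. The constant is sharp, and in one dimension only uniform motion attains it. For compact tumours of arbitrary shape, we prove the same bound with 2.52 in place of $\sqrt3$. We then solve exactly the one-dimensional problem in which only the mean and a bound on σ are known. A parabolic map is optimal for tumours up to $2\sqrt3\,\sigma$ long, and an explicit edge-enhanced map is optimal for longer ones. The sharp margin constant becomes $\sqrt2+\arctan(1/\sqrt2)\approx2.03$. This constant extends to convex tumours in any dimension that are unions of balls of radius $\sigma/\sqrt2$.

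## 1. Introduction

Motion blurs the dose delivered in radiation therapy, and restoring tumour coverage costs extra dose. The extra dose may be spent on a margin (van Herk *et al* 2000) or on higher intensity near the tumour edge (Lind *et al* 1993, Unkelbach and Oelfke 2004, Sir *et al* 2006). Chan *et al* (2010) found the best margin map and the best rectangular edge enhancement for a tumour of length $t$ under Gaussian motion. Their rules depend only on $t/\sigma$, and they point out that other distributions may lead to other thresholds. Breathing traces, however, can be skewed or bimodal, and can include rare large excursions. The first aim of this paper is to find which motion of a given standard deviation is the most expensive, and what it costs.

The closest mathematical results that we know come from convex geometry and probability. For motion with a density, the least total dose is a version of the functional covering number of Artstein-Avidan and Slomka (2021). Their volume estimates determine this number within a factor $2^d$ for log-concave functions in dimension $d$. A multiplicative error of this kind is too coarse here, because for a large tumour the cost of motion is only a boundary term. The dual problem is to bound from below the maximum density of a blurred distribution. A classical inequality states that a density on the line with variance $V$ has maximum at least $1/\sqrt{12V}$ (Bobkov *et al* 2022, proposition 2.1). It corresponds to a total dose of $\sqrt{3t^2+12\sigma^2}$, which is too large by a factor approaching $\sqrt3$ for long tumours. Our second aim is a bound with a sharp boundary term that holds for convex tumours in every dimension, with no assumption on the shape of the distribution.

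The third aim concerns motion uncertainty. Earlier robust formulations allow the motion probabilities to vary within error bars (Chan *et al* 2006, Bortfeld *et al* 2008), or the parameters of a Gaussian to vary within intervals (Chan *et al* 2010). We instead protect against every distribution with a given mean and bounded variance, in the tradition of Scarf (1958). In one dimension, we obtain an optimal map in closed form.

Section 2 describes the model and the maps that we use. Section 3 answers three questions.

- (i) How much total dose can a known motion distribution of standard deviation σ require?
- (ii) In one dimension, which distribution is the worst, and does the answer depend on measuring motion by σ?
- (iii) In one dimension, what is the optimal map when only the mean and σ are known, and how does its cost extend to higher dimensions?

Section 4 discusses the findings. The proofs are completed in the appendices.

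## 2. Methods

### 2.1. Problem setup

The tumour is a nonempty compact set $K\subset\mathbb R^d$, displaced by a random vector $X$. Unless stated otherwise,

$$\mathbb EX=0,\qquad \sigma^2=\mathbb E\|X\|^2\in(0,\infty).$$

A known nonzero mean can be removed by translating the map. We do not assume that $X$ is symmetric or bounded, or that it has a density.

An *intensity map* is a Borel function $f:\mathbb R^d\to[0,\infty)$. It *covers* $K$ if

$$\mathbb Ef(y+X)\ge1\qquad\text{for all }y\in K. \tag{1}$$

The least total dose, $D(K;X)$, is the infimum of $\int f$ over covering maps. This is the formulation of Chan *et al* (2010), without their restrictions on $f$ and $X$.

We write $|A|$ for the volume of $A$, $x_+=\max(x,0)$, and

$$K_r=\{x:\operatorname{dist}(x,K)\le r\}.$$

An unscaled margin of width $r$ delivers total dose $|K_r|$. We use this quantity as a yardstick only, since the unscaled margin need not satisfy (1).

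### 2.2. Intensity maps for a known distribution

Let $J$ be an event of positive probability, typically the event that the displacement is small. Let $A$ be a Borel set that contains $K+X$ whenever $J$ occurs, and let $C$ be any Borel set. Define

$$f(x)=\frac{\mathbb P(J,\ x+X\in C)+\mathbf 1_A(x)\,\mathbb P(x+X\notin C)}{\mathbb P(J)}. \tag{2}$$

On $A$, this equals

$$f(x)=1+\frac{\mathbb P(J^c,\ x+X\notin C)}{\mathbb P(J)}. \tag{3}$$

The map therefore consists of a plateau on $A$, an edge enhancement shaped by the displacements outside $J$, and a skirt beyond $A$ shaped by those in $J$.

**Lemma 1.** *For any set $K$, compact or not, the map (2) covers $K$ and is bounded by $1/\mathbb P(J)$. Its total dose is*

$$\int f=|C|+\frac{\mathbb E\,|(A+X)\setminus C|}{\mathbb P(J)}. \tag{4}$$

*Proof.* Let $(X',J')$ be an independent copy of $(X,J)$. Fix $y\in K$ and put $Z=y+X+X'$. Since $y+X'\in A$ on $J'$,

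$$\mathbb P(J)\,\mathbb Ef(y+X')\ge\mathbb P(J,\ Z\in C)+\mathbb P(J',\ Z\notin C).$$

Exchanging the two copies leaves $Z$ unchanged, so the right side equals $\mathbb P(J)$. The upper bound on $f$ holds because the two events in the numerator of (2) are disjoint. Tonelli's theorem gives (4). ∎

### 2.3. Intensity maps under uncertainty

We call a map *robust* if (1) holds for every $X$ with $\mathbb EX=0$ and $\mathbb E\|X\|^2\le\sigma^2$. Let $D^*(K;\sigma)$ be the infimum of $\int f$ over robust maps.

Our robust edge enhancements are built from a single profile. Put $z_0=\sqrt3-\sqrt2$ and

$$\beta=\sqrt2+2\arctan z_0=\sqrt2+\arctan(1/\sqrt2)\approx2.0297.$$

For $0<z\le z_0$, let

$$a(z)=-\beta+2\arctan z-z,\qquad b(z)=-\beta+2\arctan z+\frac1z. \tag{5}$$

Differentiation gives

$$a'(z)=\frac{1-z^2}{1+z^2},\qquad b'(z)=-\frac{a'(z)}{z^2}. \tag{6}$$

Hence $a$ increases from $-\beta$ to $-\sqrt3$, while $b$ decreases from $\infty$ to $\sqrt3$. We may therefore define a continuous function by

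$$F(x)=\begin{cases}
0,&x\le-\beta,\\[2pt]
\dfrac{z^2}{1+z^2},&x=a(z),\\[8pt]
1+\dfrac1{2\sqrt6}\left(\dfrac32-\Big(x-\dfrac1{\sqrt2}\Big)^2\right),&|x|\le\sqrt3,\\[10pt]
1+\dfrac{z^2}{1+z^2},&x=b(z).
\end{cases} \tag{7}$$

Here $x$ represents depth inside the tumour in units of σ. The profile rises from zero to a peak of $1+\sqrt6/8\approx1.31$ at depth $1/\sqrt2$, and then decreases towards one.

## 3. Results

### 3.1. The cost of a known motion distribution

**3.1.1. Analytical results.** Let $q$ be the quantile function of $\|X\|$, so that $q(u)=\min\{s:\mathbb P(\|X\|\le s)\ge u\}$ for $0<u<1$. Set $q(0)=0$. For $0<\theta<1$, define

$$m(\theta)=q(\theta)+\frac1{2\theta}\int_{|1-2\theta|}^1q(u)\,du. \tag{8}$$

**Theorem 1.** *Let $d\ge1$.*

*(a) If $K$ is convex, then for each $\theta\in(0,1)$ there is a covering map of the form (2), bounded by $1/\theta$, with total dose at most $|K_{m(\theta)}|$. Some θ satisfies $m(\theta)\le\sqrt3\,\sigma$, and so*

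$$D(K;X)\le|K_{\sqrt3\,\sigma}|. \tag{9}$$

*The constant $\sqrt3$ cannot be reduced in any dimension.*

*(b) For every nonempty compact $K$, we have $D(K;X)\le|K_{c\sigma}|$ with $c=(3+5\sqrt2)/4<2.52$.*

The proof is in appendix A.

**3.1.2. Implications.** In one dimension, motion never adds more than $2\sqrt3\,\sigma$ to the least total dose, however long the tumour. Scaled margin maps lack this property even for Gaussian motion. By equation (7) of Chan *et al* (2010), a covering map of that kind with margin $m$ has total dose at least

$$t+2m+t\,\Phi(-m/\sigma), \tag{10}$$

where Φ is the standard normal distribution function. The minimum over $m$ of the last two terms is unbounded as $t\to\infty$.

The choice $\theta=1/2$ gives a simple rule. A convex tumour can be covered by a map that nowhere exceeds twice the prescription, at no more than the cost of a margin equal to the *median plus the mean* of $\|X\|$.

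The theorem also gives a probabilistic inequality. Suppose that $Y$ takes values in a compact convex set $K$, is independent of $X$, and that $Y+X$ has density $g$. Every covering map satisfies $1\le\int fg$, so

$$\|g\|_\infty\ge1/|K_{\sqrt3\,\sigma}|.$$

When $K$ is a point on the line, this is the classical inequality quoted in section 1.

### 3.2. The worst motion distribution in one dimension

**3.2.1. Analytical results.** For a tumour $[0,t]$, define the *equivalent margin* $M$ by $D([0,t];X)=t+2M$. Integrating (1) over the tumour shows that $M\ge0$.

**Theorem 2.** *Let $t\ge0$, and let $X$ be any real random variable with $\mathbb E|X|<\infty$. For every $c\in\mathbb R$ and every convex nondecreasing $\Psi:[0,\infty)\to[0,\infty)$,*

$$\int_0^1\Psi(Mu)\,du\le\mathbb E\,\Psi(|X-c|). \tag{11}$$

*In particular, $M^p\le(p+1)\,\mathbb E|X-c|^p$ for all $p\ge1$.*

*If $X$ has mean zero and standard deviation $\sigma\in(0,\infty)$, then $M=\sqrt3\,\sigma$ if and only if $X$ is uniform on an interval and $t$ is an integer multiple of the length of that interval.*

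The proof is in appendix B.

**3.2.2. Implications.** The left side of (11) is $\mathbb E\Psi(|V|)$ for $V$ uniform on $[-M,M]$. In the worst case over tumour lengths, uniform motion is therefore the most expensive for all these measures of spread at once. The case $p=1$ shows that the extra dose is at most four times the mean absolute deviation from the median, even if the variance is infinite.

### 3.3. Optimal maps when only the mean and standard deviation are known

**3.3.1. Analytical results.** The one-dimensional robust problem has an exact solution with a threshold in $t/\sigma$.

**Theorem 3.** *Let $K=[0,t]$.*

*(a) If $t\le2\sqrt3\,\sigma$, then $D^*=\sqrt{3t^2+12\sigma^2}$. With $h=D^*/2$, an optimal map is*

$$f(x)=\frac32\left(1-\frac{(x-t/2)^2}{h^2}\right)_+. \tag{12}$$

*(b) If $t\ge2\sqrt3\,\sigma$, let $\zeta\in(0,z_0]$ be the unique solution of $b(\zeta)=t/(2\sigma)$. Then $D^*=2\sigma(\zeta+1/\zeta)$, and an optimal map is*

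$$f(x)=\left((1+\zeta^2)\,F\!\left(\frac{\min(x,t-x)}{\sigma}\right)-\zeta^2\right)_+. \tag{13}$$

*In both cases $D^*<t+2\beta\sigma$, and $D^*-t\to2\beta\sigma$ as $t\to\infty$.*

**Theorem 4.** *If $K\subset\mathbb R^d$ is compact, convex and a union of closed balls of radius $\sigma/\sqrt2$, then $D^*(K;\sigma)\le|K_{\beta\sigma}|$. For this class of tumours, β cannot be reduced in any dimension.*

The proofs are in appendices C and D.

**3.3.2. Implications.** The threshold $t/\sigma=2\sqrt3\approx3.46$ is a counterpart of the Gaussian thresholds 2.28 and 2.11 of Chan *et al* (2010), with optimality now taken over all nonnegative maps. Below it, the value given by the classical variance inequality is exact, and a single central peak suffices. Above it, the map (13) has two peaks, each at depth $\sigma/\sqrt2$ and of height less than 1.34.

In the worst case, ignorance of the distribution raises the equivalent margin from $1.73\sigma$ to $2.03\sigma$, or by about 17%.

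**3.3.3. A robust example.** Chan *et al* (2010) observe that an uncertain mean simply lengthens the tumour, and the same is true here. Their example has $t=2$, $\sigma=1$ and a mean anywhere in $[-1/2,1/2]$, giving an effective length of 3. Their optimal Gaussian margin map delivers 5.785. The map (12) delivers $\sqrt{39}\approx6.245$, so 8% more dose protects against every distribution with these parameters.

For long tumours the comparison reverses. With $\sigma=1$ and $t=20$, the last two terms of (10) have minimum about 4.29, at $m\approx1.66$. This minimum increases with $t$, whereas $2\beta<4.06$. For $t\ge20\sigma$, the robust map (13) therefore delivers less total dose than the best margin map designed for Gaussian motion alone.

## 4. Discussion and conclusions

The standard deviation alone controls the dose needed to compensate for motion. For a known distribution and a convex tumour, the sharp equivalent margin is $\sqrt3\,\sigma$ in every dimension. For an unknown distribution, it is $\beta\sigma$ for intervals and for sufficiently rounded convex tumours. Explicit maps achieve both bounds.

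These are statements about an idealized model. Constraint (1) concerns expected dose, so it does not account for random variation over a small number of fractions. We treat every nonnegative map as deliverable, although a fixed penumbra can be included as an independent summand of $X$. The objective does not distinguish between healthy tissues.

Two questions remain open. For nonconvex tumours with $d\ge2$, we have shown only that the best constant lies between $\sqrt3$ and 2.52. We also have not determined whether the rounding assumption in theorem 4 can be removed.

## Appendix A. Derivation of the bounds in section 3.1

Write $\rho=\|X\|$.

### A.1. A translation estimate

Let $K$ be convex. By Steiner's formula, $v(r)=|K_r|$ is a polynomial with nonnegative coefficients (Schneider 2014). It is therefore increasing and convex on $[0,\infty)$. We claim that for $r,\kappa\ge0$ and $x\in\mathbb R^d$,

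$$|(K_r+x)\setminus K_{r+\kappa}|\le\tfrac12(\|x\|-\kappa)_+\,v'(r). \tag{A.1}$$

For $\kappa=0$, this is the standard perimeter bound for the covariogram (see Galerne 2011). We include a proof.

If $\|x\|\le\kappa$, the set is empty. Otherwise, let $w$ have the direction of $x$ and length $\|x\|-\kappa$. Since $K_r+x-w\subset K_{r+\kappa}$, the left side is at most $|(K_r+w)\setminus K_r|$. Splitting $w$ into $n$ equal steps bounds this by

$$n\,\big|(K_r+\tfrac wn)\setminus K_r\big|
=n\Big(\big|(K_r+\tfrac w{2n})\cup(K_r-\tfrac w{2n})\big|-|K_r|\Big)
\le n\Big(v\big(r+\tfrac{\|w\|}{2n}\big)-v(r)\Big).$$

Letting $n\to\infty$ proves (A.1).

### A.2. Convex tumours

Fix $\theta\in(0,1)$ and put

$$s=q(\theta),\qquad \kappa=q(|1-2\theta|),\qquad T=\tfrac12\mathbb E(\rho-\kappa)_+.$$

The choice of κ follows the minimization formula for conditional value-at-risk (Rockafellar and Uryasev 2000). We need only the identity

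$$T+\min(\theta,1-\theta)\,\kappa=\frac12\int_{|1-2\theta|}^1q(u)\,du=\theta\,(m(\theta)-s). \tag{A.2}$$

Apply lemma 1 with $J=\{\rho\le s\}$ and $A=K_s$. Since $\mathbb P(J)\ge\theta$, the map is bounded by $1/\theta$.

If $\theta\le1/2$, take $C=K_{s+\kappa}$. By (4), (A.1), convexity of $v$ and (A.2),

$$\int f\le v(s+\kappa)+\frac T\theta v'(s)\le v\Big(s+\kappa+\frac T\theta\Big)=v(m(\theta)).$$

If $\theta>1/2$, then $\kappa\le s$ because $2\theta-1<\theta$. Take $C=K_{s-\kappa}$. By (A.1),

$$|(A+x)\setminus C|=|A|-|C|+|(C-x)\setminus A|\le v(s)-v(s-\kappa)+\tfrac12(\|x\|-\kappa)_+v'(s).$$

Substituting in (4) gives

$$\int f\le v(s)+\frac{1-\theta}\theta\big(v(s)-v(s-\kappa)\big)+\frac T\theta v'(s)
\le v(s)+\frac{(1-\theta)\kappa+T}\theta\,v'(s)\le v(m(\theta)).$$

We now average $m(\theta)$ against the probability density $2\theta$. The set $\{\theta:|1-2\theta|<u\}$ has length $u$. Hence, by the Cauchy–Schwarz inequality,

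$$\int_0^12\theta\,m(\theta)\,d\theta=\int_0^13u\,q(u)\,du\le\sqrt3\left(\int_0^1q(u)^2du\right)^{1/2}=\sqrt3\,\sigma.$$

Some θ therefore satisfies $m(\theta)\le\sqrt3\,\sigma$, which proves (9).

For sharpness, put $w=2\sqrt3\,\sigma$ and $K=[0,w]\times[0,L]^{d-1}$. Let $X$ be uniform on the segment $[-w/2,w/2]$ of the first coordinate axis. On each line parallel to this axis that meets $K$, coverage of the two endpoints of the chord forces the line integral of $f$ to be at least $2w$. Thus $D\ge2wL^{d-1}$. Since $|K_r|\le(w+2r)(L+2r)^{d-1}$, the bound $D\le|K_r|$ can hold for all $L$ only if $r\ge w/2$.

### A.3. Tumours of arbitrary shape

Scale so that $\sigma=1$. Put

$$J=\{\rho\le1\},\qquad A=K_1,\qquad C=K_{1+\sqrt2},\qquad \eta=\frac{\sqrt2-1}4,$$

so that $c=1+\sqrt2+\eta$. We have $\mathbb P(J)>0$ because $\mathbb E\rho^2=1$. We claim that

$$|(A+x)\setminus C|\le\Lambda(\|x\|)\,|K_c\setminus C|,\qquad
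\Lambda(r)=\mathbf 1_{\{r>\sqrt2\}}\max\Big(1,\frac{r-\sqrt2}{2\eta}\Big). \tag{A.3}$$

This is clear if $\|x\|\le\sqrt2$. Otherwise $A+x\subset C+w$, where $w$ has the direction of $x$ and length $\ell=\|x\|-\sqrt2$.

Consider a line parallel to $x$ that meets $C$; the other lines in this direction miss $C+w$. The complement of $C$ in the line consists of bounded gaps and two rays. A gap of length $g$ contains length at most $\min(g,\ell)$ of $C+w$, and length at least $\min(g,2\eta)$ of $K_c$. For the two rays together, the corresponding bounds are $\ell$ and $2\eta$. Each ratio is at most $\max(1,\ell/(2\eta))$. Summing over gaps and integrating over lines proves (A.3).

Next, $\mathbf 1_{\{r>1\}}+\Lambda(r)\le r^2$ for all $r\ge0$. This is immediate for $r\le\sqrt2$. For $r>\sqrt2$, it follows from $r^2>2$ and

$$r^2-1-\frac{r-\sqrt2}{2\eta}=(r-1-\sqrt2)^2.$$

Taking expectations gives $\mathbb E\Lambda(\rho)\le\mathbb P(J)$. Equation (4) now yields $\int f\le|C|+|K_c\setminus C|=|K_c|$. ∎

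## Appendix B. Derivation of the comparison with uniform motion in section 3.2

Write $X=Q(U)$, where $Q$ is nondecreasing and $U$ is uniform on $(0,1)$. For $0<\alpha<1/2$, put

$$l=Q(\alpha),\qquad r=Q(1-\alpha),\qquad R(\alpha)=r-l,\qquad \Gamma(\alpha)=\int_0^\alpha R(u)\,du.$$

Apply lemma 1 to the half-line $[0,\infty)$, with $J=\{U>\alpha\}$, $A=[l,\infty)$ and $C=[l+r,\infty)$. The resulting map is $f_-=\mathbf 1_A+h_-$, where $h_-\ge0$. Using (3) on $A$ and (2) off $A$, we find

$$(1-\alpha)\int h_-=\mathbb E[r-X;\ U\le\alpha]+\mathbb E[X-r;\ U>1-\alpha]=\Gamma(\alpha).$$

For the half-line $(-\infty,t]$, take $J=\{U<1-\alpha\}$, $A=(-\infty,t+r]$ and $C=(-\infty,t+l+r]$. This gives $f_+=\mathbf 1_A+h_+$, where $h_+\ge0$ has the same integral as $h_-$.

The function

$$f_-+f_+-1=\mathbf 1_{[l,t+r]}+h_-+h_+$$

is nonnegative and covers $[0,t]$. Hence

$$2M\le R(\alpha)+\frac{2\Gamma(\alpha)}{1-\alpha}.$$

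Since Γ is absolutely continuous, this says that $\big(\Gamma/(1-\alpha)^2\big)'\ge2M/(1-\alpha)^2$ almost everywhere. Integrating from zero gives $\Gamma(\alpha)\ge2M\alpha(1-\alpha)$. With $G(u)=R(u)/2$ and $H(u)=M(1-2u)$, this reads

$$\int_0^\alpha(G-H)\,du\ge0,\qquad 0<\alpha\le\tfrac12. \tag{B.1}$$

We finish with the usual majorization argument (Marshall *et al* 2011). Let $\Psi'$ be the right derivative, so that $\Psi(G)-\Psi(H)\ge\Psi'(H)(G-H)$. The function $\Psi'(H(u))$ is bounded, nonnegative and nonincreasing. It is therefore almost everywhere a mixture of indicators of intervals $(0,\alpha)$, and (B.1) gives $\int_0^{1/2}\Psi'(H)(G-H)\ge0$. Consequently,

$$\begin{aligned}
\mathbb E\Psi(|X-c|)&=\int_0^{1/2}\big[\Psi(|Q(1-u)-c|)+\Psi(|Q(u)-c|)\big]\,du\\
&\ge2\int_0^{1/2}\Psi(G)\,du\ \ge\ 2\int_0^{1/2}\Psi(H)\,du=\int_0^1\Psi(Mu)\,du.
\end{aligned}$$

This proves (11).

Suppose that $X$ has mean zero and $M=\sqrt3\,\sigma$. Then both inequalities above are equalities for $\Psi(x)=x^2$ and $c=0$. Strict convexity forces $Q(1-u)=-Q(u)$ and $G=H$ almost everywhere, so $X$ is uniform on $[-M,M]$.

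It remains to compute $D$ when $X$ is uniform on $[-w/2,w/2]$. Write $t=kw+\tau$, with $k$ an integer and $0\le\tau<w$. Coverage at $0,w,\dots,kw$ gives $D\ge(k+1)w$.

For the reverse inequality, take the $w$-periodic function equal to $w/(w-\tau)$ on $(\tau-w/2,w/2)+w\mathbb Z$ and zero elsewhere. Restrict it to $[-w/2,t+w/2]$. It delivers unit dose throughout the tumour and consists of $k+1$ pulses of mass $w$.

Thus $D=(k+1)w$, which equals $t+w$ exactly when $\tau=0$. ∎

## Appendix C. Derivation of the optimal robust maps in section 3.3

Scale so that $\sigma=1$. We certify coverage by placing concave parabolas below the map, as in the classical theory of Chebyshev inequalities (Isii 1962). We certify optimality by mixing admissible distributions to obtain Lebesgue measure on an interval.

### C.1. Short tumours

Let $t\le2\sqrt3$ and $h^2=3(1+t^2/4)$. The map (12) has integral $2h$. For $y\in[0,t]$ and admissible $X$,

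$$\mathbb Ef(y+X)\ge\frac32\Big(1-\frac{t^2/4+1}{h^2}\Big)=1.$$

Conversely, $t\le h$, so the two functions

$$\frac{1\pm(t/h)\operatorname{sgn}(x-t/2)}{2h},\qquad |x-t/2|\le h,$$

are probability densities. Their means are $t$ and $0$, and both have variance one. A robust map has integral at least one against each. Averaging these two constraints gives $\int f\ge2h$.

### C.2. Properties of the edge profile

For $0<z\le z_0$, define

$$c(z)=a(z)+\frac1z=b(z)-z,\qquad \gamma(z)=\frac{z^2}{1-z^4},\qquad
\pi_z(x)=1+\gamma(z)\big(1-(x-c(z))^2\big).$$

The centre $c(z)$ decreases from $\infty$ to $\sqrt2$, and $\gamma(z_0)=1/(4\sqrt6)$. Define also

$$\pi_*(x)=\pi_{z_0}(x)+\gamma(z_0)(3-x^2)=1+\frac1{2\sqrt6}\Big(\frac32-\Big(x-\frac1{\sqrt2}\Big)^2\Big).$$

We first show that

$$F\ge\pi_*\quad\text{and}\quad F\ge\pi_z\quad\text{on }\mathbb R,\qquad 0<z\le z_0. \tag{C.1}$$

Direct differentiation gives

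$$\gamma'=\frac{2z(1+z^4)}{(1-z^4)^2},\qquad c'=-\frac{1+z^4}{z^2(1+z^2)},\qquad 2\gamma c'=-\gamma'\Big(\frac1z-z\Big).$$

It follows that

$$\partial_z\pi_z(x)=\gamma'(z)\,(x-a(z))\,(b(z)-x).$$

The intervals $[a(z),b(z)]$ shrink as $z$ increases, so there are three cases.

- If $x\le-\beta$, then $\pi_z(x)$ decreases in $z$ from its limit $0$ at $z=0$.
- If $x=a(u)$ or $x=b(u)$, then $\pi_z(x)$ is largest at $z=u$. Its value there is $u^2/(1+u^2)$ or $1+u^2/(1+u^2)$, respectively, which is $F(x)$.
- If $|x|\le\sqrt3$, then $\pi_z(x)\le\pi_{z_0}(x)\le\pi_*(x)=F(x)$.

Finally, $\pi_*\le\pi_{z_0}$ for $|x|\ge\sqrt3$. This proves (C.1).

Second, we have

$$\int_{a(u)}^{b(u)}(F-1)\,dx=0,\qquad 0<u\le z_0. \tag{C.2}$$

Indeed, $(x-1/\sqrt2)^2$ has average $3/2$ on $[-\sqrt3,\sqrt3]$, so this interval contributes zero. By (6), the two remaining pieces contribute

$$\int_u^{z_0}\Big(-\frac{a'(z)}{1+z^2}+\frac{z^2}{1+z^2}\cdot\frac{a'(z)}{z^2}\Big)dz=0.$$

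### C.3. Coverage and cost for long tumours

Let $b(\zeta)=t/2$, and put

$$\lambda=1+\zeta^2,\qquad h=\zeta+1/\zeta=t/2-a(\zeta).$$

The map (13) is symmetric about $t/2$. It vanishes to the left of $a(\zeta)$ and equals $1+\lambda(F-1)$ on $[a(\zeta),t/2]$. By (C.2), its total dose is $2h$.

Let π be $\pi_*$ or one of the $\pi_z$ with $z\ge\zeta$. Its vertex lies to the left of $t/2$, so $\pi(\min(x,t-x))\ge\pi(x)$. By (C.1), $f\ge1+\lambda(\pi-1)$ everywhere. For admissible $X$,

$$\mathbb E\pi_*(y+X)\ge1\quad(0\le y\le\sqrt2),\qquad \mathbb E\pi_z(c(z)+X)\ge1.$$

Hence $f$ covers $[0,c(\zeta)]=[0,t/2-\zeta]$. By symmetry, it also covers $[t/2+\zeta,t]$.

For the remaining points, consider

$$\omega(x)=\lambda\big(1-(x-t/2)^2/h^2\big).$$

This parabola agrees with $1+\lambda(\pi_\zeta-1)$ at $a(\zeta)$ and at $t/2$. It is less curved, because

$$\frac\lambda{h^2}=\frac{\zeta^2}{1+\zeta^2}<\frac{\zeta^2}{1-\zeta^2}=\lambda\gamma(\zeta).$$

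Thus $\omega\le f$ on $[a(\zeta),t/2]$, and by symmetry on $[t/2,t/2+h]$. Elsewhere $\omega\le0$. For $|y-t/2|\le\zeta$, we obtain

$$\mathbb Ef(y+X)\ge\lambda-\frac{\zeta^2}{1+\zeta^2}(\zeta^2+1)=1.$$

### C.4. Optimality

Let $f$ be any robust map. Uniform motion on $[-\sqrt3,\sqrt3]$, applied at $y=0$, gives

$$\int_{-\sqrt3}^{\sqrt3}(f-1)\,dx\ge0.$$

For $z\in[\zeta,z_0]$, let $X$ equal $-1/z$ with probability $z^2/(1+z^2)$, and $z$ otherwise. This motion has mean zero and variance one. Applied at $y=c(z)\in[0,t]$, it gives

$$z^2\big(f(a(z))-1\big)+\big(f(b(z))-1\big)\ge0.$$

Multiply by $-b'(z)=a'(z)/z^2$, integrate over $[\zeta,z_0]$, and add the preceding inequality. The result is $\int_{a(\zeta)}^{t/2}f\ge h$. The right half is treated in the same way, so $\int f\ge2h$.

Finally, in case (b) we have $D^*-t=-2a(\zeta)$, which increases to $2\beta$ as $t\to\infty$. In case (a), $\sqrt{3t^2+12}\le t+2\sqrt3<t+2\beta$. ∎

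## Appendix D. Robust maps in higher dimensions

Again take $\sigma=1$. Let

$$\delta(x)=\operatorname{dist}(x,\mathbb R^d\setminus K)-\operatorname{dist}(x,K)$$

be the signed depth. For a convex body, δ is concave and 1-Lipschitz, and $\|\nabla\delta\|=1$ almost everywhere. We use the map $f(x)=F(\delta(x))$.

### D.1. Coverage

If $\delta(y)\ge\sqrt2$, choose $z$ with $c(z)=\delta(y)$. By (C.1) and the Lipschitz property,

$$f(x)\ge1+\gamma(z)(1-\|x-y\|^2),$$

so $y$ is covered.

If $0\le\delta(y)<\sqrt2$, there is a point $y'$ with $\delta(y')=1/\sqrt2$ and $\|y-y'\|\le1/\sqrt2$. When $\delta(y)\ge1/\sqrt2$, we find it by moving towards a nearest boundary point. Otherwise, we move towards the centre of a ball of radius $1/\sqrt2$ that contains $y$ and lies in $K$. By (C.1),

$$f(x)\ge1+\frac1{2\sqrt6}\Big(\frac32-\|x-y'\|^2\Big).$$

Since $\mathbb E\|y+X-y'\|^2\le3/2$, the point $y$ is covered.

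### D.2. Total dose and sharpness

Let $S(\tau)$ be the surface area of the convex body $\{\delta\ge\tau\}$ for $\tau<\max\delta$, and zero otherwise. Surface area is monotone under inclusion of convex bodies (Schneider 2014), so $S$ is nonincreasing.

The function $F-1$ changes sign once, from negative to positive, at $\tau_0=(1-\sqrt3)/\sqrt2$. Letting $u\to0$ in (C.2) shows that its integral over $[-\beta,\infty)$ is zero. The coarea formula now gives

$$\int f-|K_\beta|=\int_{-\beta}^\infty(F-1)\,S\,d\tau=\int_{-\beta}^\infty(F-1)\,\big(S-S(\tau_0)\big)\,d\tau\le0.$$

For sharpness, let $t\ge\sqrt2$, and let $K$ be the set of points within distance $t/2$ of $\{0\}\times[0,L]^{d-1}$. Considering only motion along the first axis gives

$$D^*(K;1)\ge L^{d-1}D^*([0,t];1).$$

On the other hand, $|K_r|\le(t+2r)(L+t+2r)^{d-1}$. Let $L\to\infty$ and then $t\to\infty$. By theorem 3, a bound $D^*\le|K_r|$ valid for all these tumours requires $r\ge\beta$. ∎
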